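# Size and Efficiency of Quadratic Programming Methods for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how far the efficiency of Support Vector regression (SVR) can be improved while training remains a quadratic programme. We consider convex quadratic programmes in which the $N$ training outputs enter affinely, through the linear cost and the right-hand sides. Size is measured by the number of inequality constraints, so that least-squares SVR has size $0$ and the quadric $\nu$-SVR of Shilton, Lai and Palaniswami has size $2N$. For the location model with polynomial noise of fixed integer degree $p\ge3$, we show that the best asymptotic efficiency $e$ at size $mN$, measured by worst-case mean squared error, satisfies

$$1-e=(1-e_{\rm LS})\exp(-\Theta(m)),$$

where $e_{\rm LS}$ is the efficiency of least squares. In this setting no programme of linear size is efficient, and none of sublinear size improves asymptotically on least squares. Efficiency $1-\delta$ is reached at the optimal order of size, $N\ln(1/\delta)$, by an extension of quadric $\nu$-SVR which does not need the noise variance. We also give finite-sample risk bounds for linear and kernel regression under smooth non-Gaussian noise of finite variance and Fisher information.

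## I. Introduction

Support Vector regressors (SVRs) are attractive largely because they are trained by quadratic programming. The standard $\nu$-SVR [2] and the least-squares SVR (LS-SVR) [3] are both of this kind. Their costs are suited to Laplacian and Gaussian noise respectively, and their performance under other noise is commonly judged by asymptotic efficiency in a location model [4].

Shilton, Lai and Palaniswami [1] studied polynomial noise, whose density is proportional to $\exp(-c|t|^p)$. They proved that their monomial cost of order $p$ is fully efficient. To keep training simple, however, they concentrated on order two. The resulting quadric $\nu$-SVR has $2N$ inequality constraints for $N$ training pairs. When $p\ge3$ it improves on LS-SVR but falls short of the Cramér–Rao bound.

It is natural to ask whether a better programme of similar size could close this gap. Such a programme might couple the residuals, treat the training pairs unequally, or use many auxiliary variables. We show that none of these devices suffices. In the location model with integer $p\ge3$, the number of constraints needed for asymptotic efficiency $1-\delta$ is of order $N\ln(1/\delta)$ as $\delta\to0$. Moreover, any fixed gain over least squares needs order $N$ constraints. The constants depend on $p$, and we do not determine their best values.

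Without a restriction on size, the best convex cost is characterised by Feng, Kao, Xu and Samworth [5]. Ben-Tal and Nemirovski [6] showed that order $N\ln(1/\delta)$ inequalities are necessary and sufficient to approximate the second-order cone uniformly, and we use their construction. Their lower bound does not apply here, as a regressor need only be accurate on average. Average approximation can be much cheaper: $2^{O(\sqrt N)}$ half-spaces approximate a ball to constant accuracy in Gaussian measure [7]. Safran and Shamir [8] obtain mean square lower bounds for piecewise linear functions by restricting to lines, which does not give the factor $N$.

The closest earlier argument is due to Rademacher and Vempala [9]. They bound the variance of $\|X\|^2$ from below when $X$ is uniform on a polytope with polynomially many facets, and apply this to the cells of a query algorithm. We follow the same cell-by-cell plan. Their estimate loses a logarithm of the dimension, whereas a gap in asymptotic efficiency requires that no factor growing with $N$ be lost. We prove such an estimate for linearly many facets by a different method, which also handles non-convex and vector-valued functions.

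In section II we define the class of regressors and describe its structure. Section III gives two lower bounds on the risk. In section IV we construct a polyhedral $\nu$-SVR and derive the trade-off for polynomial noise. The two longer proofs are in appendix I.

## II. Quadratic Programming Regression

The training inputs $\mathbf x_1,\ldots,\mathbf x_N$ are fixed. The vector of outputs is $z=\theta+\zeta$, where $\theta_i$ is the value of the unknown function at $\mathbf x_i$. Throughout, the $\zeta_i$ are i.i.d. with mean zero, finite variance $\sigma^2$ and absolutely continuous density $f$. We write

$$h=-f'/f,\qquad I=\mathbb E\,h(\zeta_1)^2,$$

and assume $I<\infty$. Scalar functions act on vectors coordinatewise, $\mathbf I$ is the identity matrix, and $\|\cdot\|_F$ is the Frobenius norm.

### A. Size

Consider the training problem

$$\begin{aligned}\min_v\quad&\tfrac12v^TQv+c(z)^Tv\\ \text{such that:}\quad&Av\le a(z),\qquad Ev=b(z).\end{aligned}\tag{1}$$

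Here $Q$ is positive semidefinite, $A$ has $M$ rows, and $a,b,c$ are affine maps. We assume that a solution exists for every $z$, and let $v(z)$ be the solution of least norm.

A *QP regressor of size $M$* is an estimate $T(z)$ of $\theta$ which is an affine function of $(z,v(z))$. The numbers of variables and of equality constraints are unrestricted. All coefficients may depend on the inputs, the kernel and the noise density.

LS-SVR, quadric $\nu$-SVR and standard $\nu$-SVR have sizes $0$, $2N$ and $4N+1$; see (5), (19) and (16) of [1]. Methods which choose the coefficients from the outputs, such as cross-validation and weighted LS-SVR, lie outside this class.

### B. Efficiency

Let $\Pi$ be an orthogonal projector of rank $d\ge1$. In the linear model $\theta\in\operatorname{ran}\Pi$, we define

$$e(T)=\frac{d/I}{\sup_{\theta\in\operatorname{ran}\Pi}\mathbb E\|T(z)-\theta\|^2}.\tag{2}$$

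The *location model* is $\Pi=\mathbf 1\mathbf 1^T/N$. For an unbiased, translation equivariant location estimate, (2) is the ratio of the Cramér–Rao bound to the variance, as in [1], [4]. Unregularised least squares has efficiency $e_{\rm LS}=1/(\sigma^2I)$.

### C. Structure of the Trained Machine

We call a map *$M$-polyhedral* if its domain is partitioned into at most $2^M$ cells, each defined by at most $M$ affine inequalities (strict or weak), and the map is affine on each cell. This structure is familiar for non-degenerate programmes [10]. The standard Tikhonov argument deals with degeneracy.

**Theorem 1:** A QP regressor $T$ of size $M$ is the pointwise limit, as $\tau\downarrow0$, of $M$-polyhedral maps $T_\tau$ with $\|T_\tau(z)\|\le K(1+\|z\|)$, where $K$ does not depend on $\tau$. Each $T_\tau$ is also the sum of an affine map and a Lipschitz function of at most $M$ linear forms in $z$.

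*Proof:* Let $y=(v,\mu,\alpha)$ collect the variables and multipliers, and let $\mathcal C=\{y:\alpha\ge0\}$. The optimality conditions for (1) are $y\in\mathcal C$ and

$$(y'-y)^T(Sy+q(z))\ge0\quad\text{for all }y'\in\mathcal C,\tag{3}$$

where

$$S=\begin{bmatrix}Q&E^T&A^T\\-E&0&0\\-A&0&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\b\\a\end{bmatrix}.$$

Note that $y^TSy\ge0$. Replace $S$ by $S+\tau\mathbf I$ and eliminate $(v,\mu)$. What remains is a linear complementarity problem in $\alpha$, with a positive definite matrix and a right-hand side in $\mathbb R^M$ which is affine in $z$. Its solution is unique and is Lipschitz in that right-hand side [11].

Given the support of $\alpha$, the full solution $y_\tau$ is affine in $z$. That support occurs exactly when the corresponding multipliers are positive and the remaining slacks are non-negative, which is a system of $M$ affine inequalities. Defining $T_\tau$ from $y_\tau$ gives both structural claims.

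Let $y$ solve (3). Adding the variational inequalities for $y$ and $y_\tau$ gives $\tau(y-y_\tau)^Ty_\tau\ge0$, so $\|y_\tau\|\le\|y\|$. Every limit point of $y_\tau$ solves (3). Hence $y_\tau$ converges to the solution of least norm. Its first component is $v(z)$, because the solution set is the product of the primal and dual solution sets.

Finally, each complementarity pattern in (3) is a linear system with a fixed matrix and a right-hand side affine in $z$. By Hoffman's bound [12], any such system which is feasible has a solution of norm $O(1+\|z\|)$. There are finitely many patterns, so the growth bound follows. ■

By dominated convergence, a lower bound on the Bayes risk of all the $T_\tau$ under a Gaussian prior also holds for $T$.

## III. Limits on Efficiency

### A. Polyhedral Approximation of the Score

We will use the following condition on the noise.

**(A)** There is a compact interval $J$ of positive length on which $f$ is positive and $C^3$, $h'\ge0$, and $h''$ has no zero.

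Polynomial noise of degree $p\ge3$ satisfies (A). So does every positive non-Gaussian $C^3$ density on $\mathbb R$. Indeed, the open set $\{h'>0\}$ is non-empty because $f$ is integrable. If $h''$ vanished throughout one of its components, then $h'$ would be a positive constant there. The component could have no endpoint, and $f$ would be Gaussian.

For a non-zero matrix $U$ with $N$ columns, let $\lambda(U)$ be the $\lceil N/2\rceil$-th largest squared column norm, and put

$$\beta(U)=N\lambda(U)/\|U\|_F^2 .$$

In particular, $\beta(U)=1$ if the columns have equal norms.

**Theorem 2:** Assume (A). There is a constant $C$, depending only on $f$, such that for every non-zero $d\times N$ matrix $U$ and every $M$-polyhedral map $T:\mathbb R^N\to\mathbb R^d$,

$$\mathbb E\|Uh(\zeta)-T(\zeta)\|^2\ge\beta(U)^2\|U\|_F^2\exp\big(-C(1+M/N)\big).$$

The proof is in appendix I. The theorem also covers rectified linear networks with $M$ hidden units and any depth, since their activation patterns make them $M$-polyhedral.

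### B. Programmes of Arbitrary Size

An efficient regressor must nearly reproduce a linear function of $h(\zeta)$. We make this precise by retaining the remainder in the van Trees inequality [13].

**Theorem 3:** Assume (A). There is a constant $C$, depending only on $f$, such that every QP regressor $T$ of size $M$ has the following properties.

1) Let $G\ne0$ be a positive semidefinite kernel matrix, and let $\theta\sim\mathcal N(0,G)$ be independent of $\zeta$. With $W=G(\mathbf I+IG)^{-1}$,
$$\mathbb E\|T(z)-\theta\|^2\ge\operatorname{tr}W+\beta(W)^2\|W\|_F^2\exp\big(-C(1+M/N)\big).$$

2) In the linear model with projector $\Pi$,
$$1/e(T)\ge1+\beta(\Pi)^2\exp\big(-C(1+M/N)\big).$$

*Proof:* For the first part we may assume, by theorem 1, that $T$ is $M$-polyhedral. Write $G=\Phi\Phi^T$ and $\theta=\Phi w$, with $w$ standard normal. The gradient in $w$ of the joint log-density of $(w,z)$ is

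$$s=\Phi^Th(\zeta)-w.$$

We have $\mathbb E[s\mid z]=0$ and $\mathbb E\,ws^T=-\mathbf I$. Therefore

$$\mathbb E\,(T-\theta)s^T=\Phi,\qquad\mathbb E\,ss^T=\Sigma:=\mathbf I+I\Phi^T\Phi.\tag{4}$$

Since $\Phi\Sigma^{-1}\Phi^T=W$, orthogonal projection onto the coordinates of $s$ gives

$$\mathbb E\|T-\theta\|^2=\operatorname{tr}W+\mathbb E\big\|T(\theta+\zeta)-\theta+\Phi\Sigma^{-1}w-Wh(\zeta)\big\|^2.$$

For fixed $w$, the first three terms inside the last norm form an $M$-polyhedral function of $\zeta$. Theorem 2 now proves the first part.

For the second part take $G=t\Pi$ and let $t\to\infty$. Then $W\to\Pi/I$, while $\beta(W)=\beta(\Pi)$. The worst-case risk is at least each Bayes risk, and a factor $1/I$ can be absorbed into $C$. ■

### C. Programmes with Few Constraints

For small $M/N$ there is a sharper bound. Suppose that the noise satisfies the Poincaré inequality

$$\operatorname{Var}g(\zeta_1)\le R\,\mathbb E\,g'(\zeta_1)^2\tag{5}$$

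for all Lipschitz $g$. Log-concave noise, and hence polynomial noise, satisfies (5) with $R=12\sigma^2$ [14]. The proof below adapts the projection argument of Johnson and Barron [15] from one sum to $M$ linear forms.

**Theorem 4:** Assume (5), and let $\ell=\max_i\Pi_{ii}$. Every QP regressor of size $M$ satisfies

$$e(T)\le e_{\rm LS}+2RI\,(1-e_{\rm LS})\,\ell M/d.$$

*Proof:* Let $P$ be an orthogonal projector of rank at most $M$. Let the scalar $Y$ be an affine function of $\zeta$ plus a Lipschitz function of $P\zeta$. Consider its mutually orthogonal Hoeffding components

$$Y_i=\mathbb E[Y\mid\zeta_i]-\mathbb EY,\qquad Y_{ij}=\mathbb E[Y\mid\zeta_i,\zeta_j]-Y_i-Y_j-\mathbb EY.$$

Write $Y_i=\alpha_i\zeta_i+\tilde Y_i$ and $h(t)=t/\sigma^2+\tilde h(t)$, where $\tilde Y_i$ and $\tilde h$ are orthogonal to affine functions. Then $\mathbb E\tilde h^2=I-\sigma^{-2}$.

The derivative of $Y$ along the $i$-th column of $\mathbf I-P$ is constant. Conditioning on $\zeta_i$ and integrating by parts in the other variables gives

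$$(1-P_{ii})Y_i'=\text{const}+\sum_{j\ne i}P_{ij}\,\mathbb E[Y_{ij}h(\zeta_j)\mid\zeta_i].$$

Now $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$, and (5) implies $\mathbb E\tilde Y_i^2\le R\operatorname{Var}Y_i'$. The Cauchy–Schwarz inequality therefore yields

$$(1-P_{ii})\,\mathbb E\tilde Y_i^2\le P_{ii}RI\sum_{j\ne i}\mathbb EY_{ij}^2,$$

which also holds trivially if $P_{ii}=1$. Equivalently,

$$\mathbb E\tilde Y_i^2\le P_{ii}k_i,\qquad k_i:=\mathbb E\tilde Y_i^2+RI\sum_{j\ne i}\mathbb EY_{ij}^2.$$

Since $RI\ge\sigma^2I\ge1$, orthogonality gives $\sum_ik_i\le2RI(\mathbb EY^2-\sigma^2\|\alpha\|^2)$. For a unit vector $u$ we have $\mathbb E[Yu^Th(\zeta)]=u^T\alpha+\sum_iu_i\mathbb E[\tilde Y_i\tilde h(\zeta_i)]$. Applying Cauchy–Schwarz again,

$$\big(\mathbb E[Yu^Th(\zeta)]\big)^2\le\mathbb EY^2\Big(\sigma^{-2}+2RI(I-\sigma^{-2})\sum_iu_i^2P_{ii}\Big).\tag{6}$$

Let $u_1,\ldots,u_d$ be an orthonormal basis of $\operatorname{ran}\Pi$, and take $\Phi=\sqrt t\,[u_1,\ldots,u_d]$ in (4). With $Y^{(k)}=u_k^T(T_\tau-\theta)$, this gives

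$$d=\sum_k\mathbb E\,Y^{(k)}\big(u_k^Th(\zeta)-w_k/\sqrt t\big).$$

By theorem 1 we may apply (6) for fixed $w$, with the same $P$ for every $k$. Also $\sum_i\Pi_{ii}P_{ii}\le\ell M$. Hence

$$d\le\big(\mathbb E\|T_\tau-\theta\|^2\big)^{1/2}\Big[\big(d\sigma^{-2}+2RI(I-\sigma^{-2})\ell M\big)^{1/2}+(d/t)^{1/2}\Big].$$

Let $\tau\to0$, bound the Bayes risk by the worst-case risk, and let $t\to\infty$. ■

## IV. Efficiency under Polynomial Noise

In this section the noise is polynomial of integer degree $p\ge3$.

### A. Polyhedral ν-SV Regression

The quadric $\nu$-SVR assigns the slack $(|r|-\epsilon)_+$ to a residual $r$. We keep its cost and replace this slack by another convex, piecewise linear, positively homogeneous function $\gamma(r,\epsilon)$. In the unregularised setting used for efficiency calculations in [1], the problem is

$$\begin{aligned}\min_{\vartheta,\epsilon,\xi}\quad&\frac\nu2\epsilon^2+\frac1{2N}\sum_{i=1}^N\xi_i^2\\ \text{such that:}\quad&\xi_i\ge\gamma(z_i-\vartheta_i,\epsilon),\qquad\epsilon\ge0,\qquad\Pi\vartheta=\vartheta,\end{aligned}\tag{7}$$

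and the output is $\vartheta$. Homogeneity makes this machine scale equivariant.

To define $\gamma$ we use the following result of Ben-Tal and Nemirovski [6]. For $0<\eta\le1/2$ there is a cone $\mathcal L_\eta\subset\mathbb R^3$, described with auxiliary variables by $O(\ln(1/\eta))$ homogeneous linear inequalities, such that

$$\Big\{\sqrt{x_1^2+x_2^2}\le x_3\Big\}\subset\mathcal L_\eta\subset\Big\{\sqrt{x_1^2+x_2^2}\le(1+\eta)x_3\Big\}.$$

Let $\mathcal Y$ be the cone of vectors $(y_0,\ldots,y_p)$ with $0\le y_j\le y_0$ for all $j$ and

$$(2y_j,\ y_{j-1}-y_{j+1},\ y_{j-1}+y_{j+1})\in\mathcal L_\eta,\qquad1\le j<p.$$

These conditions relax $y_j^2\le y_{j-1}y_{j+1}$. We set

$$\gamma(r,\epsilon)=\eta|r|+\min\big\{y_p+p(|r|-y_2)_+:\ y\in\mathcal Y,\ y_0=\epsilon\big\}.\tag{8}$$

Introducing one copy of $y$ for each training pair turns (7) into a programme of the form (1), of size $O(pN\ln(1/\eta))$.

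**Theorem 5:** Let $p\ge3$ be an integer and $0<\delta\le1/2$. There are $\eta,\nu>0$, depending only on $p$ and $\delta$, for which (7) has size at most $C_pN\ln(1/\delta)$ and

$$\lim_{N\to\infty}e(T)\ge1-\delta.$$

This holds for polynomial noise of degree $p$ with any variance, along any sequence of linear models with $d$ fixed and $\max_i\Pi_{ii}\to0$.

The proof is in appendix I.

### B. The Trade-off between Size and Efficiency

Let $e_N(m)$ be the supremum of $e(T)$ in the location model over all QP regressors of size at most $mN$.

**Theorem 6:** For polynomial noise of integer degree $p\ge3$ there are constants $0<c<C$, depending only on $p$, with the following property. For every $m\ge0$, every limit point $e$ of $e_N(m)$ as $N\to\infty$ satisfies

$$(1-e_{\rm LS})\exp(-Cm)\le1-e\le(1-e_{\rm LS})\exp(-cm).$$

*Proof:* The class of regressors is invariant under rescaling, so we may take $\sigma=1$. The noise is not Gaussian, so $e_{\rm LS}<1$. Put $\Delta=(1-e)/(1-e_{\rm LS})$.

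Theorem 4, with $d=1$ and $\ell=1/N$, gives $\Delta\ge1-2RIm$. This is at least $\exp(-4RIm)$ when $m\le1/(4RI)$. Theorem 3, with $\beta(\Pi)=1$, gives $\Delta\ge\frac12\exp(-C'(1+m))$. This proves the lower bound for the remaining $m$.

Next apply theorem 5 with $\delta=\exp(-m/C_p)$. There is an $m_0>0$ such that, for $m\ge m_0$, the resulting machine achieves $\Delta\le\exp(-m/(2C_p))\le1/2$.

For $0<m<m_0$, apply the machine for $m_0$ to the first $\lfloor mN/m_0\rfloor$ outputs, and take the mean of the others. These two estimates are independent. They are unbiased, by equivariance and the symmetry of the noise. Their inverse-variance weighted average is a QP regressor of size at most $mN$. As inverse variances add,

$$\Delta\le1-\frac m{2m_0}\le\exp\Big(-\frac m{2m_0}\Big).$$

For $m=0$ the sample mean gives $\Delta\le1$. ■

The restriction $p\ge3$ is necessary. The mean is efficient for $p=2$ and the median is asymptotically efficient for $p=1$, and both have size $O(N)$.

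## V. Conclusion

We have determined, up to constants in the exponent, how efficiency depends on the size of a quadratic programme in the location model with polynomial noise of integer degree $p\ge3$. The linear size of the quadric $\nu$-SVR is necessary for any fixed gain over least squares. Its failure to reach the Cramér–Rao bound is shared by every QP regressor of linear size. Additional constraints per training pair can reduce the gap exponentially, and no faster, without knowledge of the noise variance.

These bounds concern quadratic programming and not running time in general. The maximum-likelihood estimate itself solves a second-order cone programme of size $O_p(N)$. The best constants in theorem 6 remain open.

## Appendix I: Proofs of Theorems

In this appendix we prove theorems 2 and 5. Two preliminary results are needed for theorem 2.

The first bounds a mean square from below by testing against a vector field, in the spirit of Ball, Barthe and Naor [16]. Our field is built from the logarithmic barrier. The Frobenius norm estimate in the proof is the strong self-concordance property of Laddha, Lee and Vempala [17].

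**Theorem 7:** Let $K=\{x\in\mathbb R^n:s_j(x)>0,\ 1\le j\le L\}$ be non-empty and bounded, where $s_j$ is affine with gradient $a_j$. Let $X$ have density proportional to $\exp(-V)$ on $K$, where $V\in C^2(\bar K)$ and $\nabla^2V\preceq B\mathbf I$ with $B\ge0$. For $F=(F_1,\ldots,F_d)\in C^2(\bar K)$, define

$$H=\mathbf I+\sum_j\frac{a_ja_j^T}{s_j^2},\qquad\Gamma=\sum_k\nabla F_k^TH^{-1}\nabla F_k.$$

Then

$$(\mathbb E\Gamma)^2\le\mathbb E\|F\|^2\Big(2\sum_k\mathbb E\|\nabla^2F_k\|_F^2+(8+B)\,\mathbb E\Gamma\Big).$$

*Proof:* By Cauchy–Schwarz over $k$, it suffices to treat $d=1$. For a compactly supported $C^1$ field $v$ on $K$, with Jacobian $Dv$, put $\mathcal Dv=\operatorname{div}v-v^T\nabla V$. Then

$$\mathbb E\,v^T\nabla F=-\mathbb E\,F\,\mathcal Dv,\qquad\mathbb E(\mathcal Dv)^2=\mathbb E\big[\operatorname{tr}\big((Dv)^2\big)+v^T\nabla^2V\,v\big].\tag{9}$$

These identities follow by integration by parts for smooth $v$, and extend to $C^1$ fields by approximation.

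Consider $v=H^{-1}\nabla F$, and put $t_j=a_j^Tv/s_j$ and $b_j=H^{-1/2}a_j/s_j$. We have

$$\|v\|^2+\sum_jt_j^2=\Gamma\le\|\nabla F\|^2,\qquad\sum_jb_jb_j^T\preceq\mathbf I.$$

Differentiating $Hv=\nabla F$ gives

$$H^{1/2}(Dv)H^{-1/2}=H^{-1/2}(\nabla^2F)H^{-1/2}+2\sum_jt_jb_jb_j^T.$$

The matrix with columns $b_j$ is a contraction, so $\|\sum_jt_jb_jb_j^T\|_F^2\le\sum_jt_j^2\le\Gamma$. Since $H\succeq\mathbf I$,

$$\|H^{1/2}(Dv)H^{-1/2}\|_F^2\le2\|\nabla^2F\|_F^2+8\Gamma.\tag{10}$$

It remains to cut off $v$ near the boundary. Let $\phi=-\sum_j\ln s_j$ and $\chi_r=\chi(\phi/r)$. Here $\chi$ is smooth with values in $[0,1]$, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$. Then $\chi_rv$ has compact support, and $\chi_r\to1$ pointwise as $r\to\infty$.

Since $\|H^{-1/2}\nabla\phi\|=\|\sum_jb_j\|\le\sqrt L$ and $\|H^{1/2}v\|$ is bounded,

$$H^{1/2}D(\chi_rv)H^{-1/2}=\chi_rH^{1/2}(Dv)H^{-1/2}+O(1/r)$$

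uniformly on $K$. For any square matrix $Z$, the number $\operatorname{tr}(Z^2)$ is invariant under similarity and is at most $\|Z\|_F^2$. Thus (9) and (10) give

$$\limsup_{r\to\infty}\mathbb E\big(\mathcal D(\chi_rv)\big)^2\le2\,\mathbb E\|\nabla^2F\|_F^2+(8+B)\,\mathbb E\Gamma.$$

Apply Cauchy–Schwarz to $\mathbb E\chi_r\Gamma=-\mathbb E\,F\,\mathcal D(\chi_rv)$ and let $r\to\infty$. ■

Now assume (A). We shrink $J$ to have length at most $1$, and choose $B\ge1$ to bound $|h'|$ and $|h''|$ on $J$. Until the end of the proof of theorem 2, the constants $C,C_1,C_2,\ldots$ depend only on $f$ and this choice of $J$.

**Theorem 8:** Let $X\in J^n$ have i.i.d. coordinates with density proportional to $f$ on $J$. Let $K$ be the intersection of the interior of $J^n$ with at most $M$ open half-spaces, and suppose that $\Pr(X\in K)\ge2^{-M-1}$. Let $F(x)=Uh(x)-Zx-b$, where $U$ and $Z$ are $d\times n$ matrices, $b\in\mathbb R^d$, and every column of $U$ has norm at least $1$. Then, with $L=M+2n$,

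$$\mathbb E\big[\|F(X)\|^2\mid X\in K\big]\ge\frac{n^2}{\|U\|_F^2}\exp(-CL/n).$$

*Proof:* Write $\Pr_K$ and $\mathbb E_K$ for the conditional law. Describe $K$ by at most $L$ non-constant slacks $s_j$, and define $H$ and $\Gamma$ as in theorem 7. The main task is to show that

$$\mathbb E_K\Gamma\ge n\exp(-CL/n).\tag{11}$$

*Step 1: the cell is thin in few directions.* The conditional law is log-concave, since $h'\ge0$ on $J$. By Prékopa's theorem on marginals [18], each function $t\mapsto\Pr_K(s_j>t)$ is log-concave. It equals $1$ at zero and $1/2$ at the median $m_j>0$. Hence $\Pr_K(s_j>tm_j)$ is at least $2^{-t}$ for $0\le t\le1$, and at most $2^{-t}$ for $t\ge1$. It follows that

$$\Pr\nolimits_K(s_j<tm_j)\le t\quad(0\le t\le1),\qquad\mathbb E_K(s_j/m_j)^2\le5.\tag{12}$$

Put $H_0=\mathbf I+\sum_ja_ja_j^T/m_j^2$ and $\bar x=\mathbb E_KX$. By (12),

$$\mathbb E_K(X-\bar x)^TH_0(X-\bar x)\le n+5L\le6L.$$

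The ellipsoid on which this quadratic form is at most $12L$ therefore has conditional probability at least $1/2$. Its unconditional probability is at least $2^{-M-2}$.

A ball of radius $r\sqrt n$ in dimension $j\le n$ has volume at most $5^nr^j$. Since the density of $X$ is at most $C^n$, we obtain

$$2^{-M-2}\le(5C)^n(12L/n)^{n/2}(\det H_0)^{-1/2}.$$

Thus $\ln\det H_0\le C_1L$. Every eigenvalue of $H_0$ is at least $1$, so at most $n/8$ of them exceed $\Lambda=\exp(8C_1L/n)$. Let $\mathcal E$ be the span of the corresponding eigenvectors.

*Step 2: few constraints are nearly active.* Put $t=n/(32L)$ and $S(x)=\{j:s_j(x)<tm_j\}$. By (12) and Markov's inequality,

$$\Pr\nolimits_K\big(|S(X)|\le n/8\big)\ge3/4.\tag{13}$$

For each set $S$ of at most $n/8$ indices, let $P_S$ project onto the orthogonal complement of $\mathcal E+\operatorname{span}\{a_j:j\in S\}$. Then $\operatorname{tr}P_S\ge3n/4$.

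Suppose that $S(x)=S$. For any $w$, the vector $u=P_Sw$ satisfies

$$u^THu\le t^{-2}u^TH_0u\le\Lambda t^{-2}\|u\|^2.$$

Also $\|u\|^4=(w^Tu)^2\le(w^TH^{-1}w)(u^THu)$. Therefore $H^{-1}\succeq t^2\Lambda^{-1}P_S$, and

$$\Gamma(x)\ge t^2\Lambda^{-1}\big\|\big(U\operatorname{diag}(h'(x))-Z\big)P_S\big\|_F^2.\tag{14}$$

*Step 3: the gradient is large in the remaining directions.* Fix $S$ and consider the linear map $y\mapsto U\operatorname{diag}(y)P_S$, with the Frobenius norm on its range.

If $U$ has unit columns, this map is a contraction whose $n$ squared singular values sum to $\operatorname{tr}P_S\ge3n/4$. At least $k=\lceil n/2\rceil$ singular values are then at least $1/\sqrt2$. The same conclusion holds for longer columns, since composing with a diagonal matrix whose entries are at least $1$ decreases no singular value.

Under the unconditional law, $y=h'(X)$ satisfies $\|y\|\le B\sqrt n$. Its density is at most $C^n$, since $h''$ is bounded away from zero. For $0<\rho\le1$, the event

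$$\big\|(U\operatorname{diag}(y)-Z)P_S\big\|_F\le\rho\sqrt n\tag{15}$$

confines the projection of $y$ onto the top $k$ singular directions to a ball of radius $\rho\sqrt{2n}$. The complementary projection lies in a ball of radius $B\sqrt n$. By the volume bound in step 1, (15) has probability at most $C_2^n\rho^{n/2}$.

There are at most $2^L$ sets $S$. Choose $\rho=\exp(-C_3L/n)$, with $C_3$ large enough that

$$2^LC_2^n\rho^{n/2}\le2^{-M-3}.$$

Conditionally on $K$, the probability that (15) holds for some $S$ is then at most $1/4$. Together with (13) and (14), this shows that $\Gamma\ge t^2\Lambda^{-1}\rho^2n$ with conditional probability at least $1/2$. This proves (11).

*Step 4: conclusion.* Each $\nabla^2F_k$ is diagonal, with entries $U_{ki}h''(x_i)$. Hence $\sum_k\|\nabla^2F_k\|_F^2\le B^2\|U\|_F^2$, and theorem 7 gives

$$\mathbb E_K\|F\|^2\ge\frac{(\mathbb E_K\Gamma)^2}{2B^2\|U\|_F^2+(8+B)\,\mathbb E_K\Gamma}.$$

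The right-hand side increases with $\mathbb E_K\Gamma$. Substitute the lower bound (11), and use $n\le\|U\|_F^2$ in the denominator. ■

*Proof of theorem 2:* The case $\lambda(U)=0$ is trivial, so we rescale to have $\lambda(U)=1$. Choose $N'=\lceil N/2\rceil$ columns of norm at least $1$. Let $\mathcal J$ be the set of their indices for which $\zeta_i\in J$, and put $n=|\mathcal J|$ and $q=\Pr(\zeta_1\in J)$. Since $\mathbb En=qN'$ and $n\le N'$,

$$\Pr(n\ge qN/4)\ge q/2.$$

Condition on such a set $\mathcal J$ and on all coordinates outside it. The remaining coordinates have the law of $X$ in theorem 8. The error has the form $U'h(X)-T'(X)$, where $U'$ consists of the columns in $\mathcal J$ and $T'$ is $M$-polyhedral.

The cells of $T'$ having probability less than $2^{-M-1}$ carry total probability at most $1/2$. Every other cell agrees, up to a null set, with a polytope to which theorem 8 applies. Since $\|U'\|_F\le\|U\|_F$, averaging gives

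$$\mathbb E\|Uh(\zeta)-T(\zeta)\|^2\ge\frac q4\cdot\frac{(qN/4)^2}{\|U\|_F^2}\exp\Big(-C\Big(2+\frac{4M}{qN}\Big)\Big).$$

Finally $N^2/\|U\|_F^2=\beta(U)^2\|U\|_F^2$, and the other factors can be absorbed into $C$. ■

*Proof of theorem 5:* Write $\gamma(t)=\gamma(t,1)$. In steps 1 and 2 the constants depend only on $p$, and $\eta$ is sufficiently small.

*Step 1: the slack approximates $|t|^{p/2}$.* By (8), $\gamma$ is even, convex and piecewise linear, with $\gamma(0)=0$. Its slopes on $(0,\infty)$ lie in $[\eta,p+\eta]$, and its last slope is $p+\eta$. For $0\le t\le1$, the choice $y_j=t^{j/2}$ gives $\gamma(t)\le t^{p/2}+\eta$.

For the reverse bound, let $y\in\mathcal Y$ with $y_0=1$. The convex functions

$$c_j(y)=\|(2y_j,\ y_{j-1}-y_{j+1})\|-y_{j-1}-y_{j+1}$$

are at most $2\eta$ at $y$, and are strictly negative at the point $\bar y_j=1/(j+1)$. Mixing $y$ with $\bar y$, with weight $C\eta$ on the latter, gives a positive vector $y'$ at which every $c_j\le0$.

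The sequence $\ln y_j'$ is then convex and starts at zero, so $y_p'\ge(y_2')^{p/2}$. The function $t^{p/2}$ is increasing and $p$-Lipschitz on $[0,1]$. Hence $y_p+p(t-y_2)_+\ge t^{p/2}-C\eta$, and

$$\big|\gamma(t)-|t|^{p/2}\big|\le C\eta\qquad(|t|\le1).\tag{16}$$

*Step 2: the derivative of the cost approximates the score.* Put $\psi=\gamma\gamma'$ and $\psi_0(t)=\frac p2|t|^{p-1}\operatorname{sgn}t$. The derivative of $|t|^{p/2}$ is $\frac12$-Hölder on $[-1,1]$. By convexity, $\gamma'$ lies between its backward and forward difference quotients. Taking step length $\eta^{2/3}$ and using (16) gives

$$|\psi(t)-\psi_0(t)|\le C\eta^{1/3}\qquad(|t|\le1/2).$$

We also have $|\psi(t)|\le(p+1)^2|t|$ everywhere.

Scale equivariance allows us to choose the scale of the noise. Take $f(t)\propto\exp(-|\kappa t|^p)$ with $\kappa=\ln(1/\eta)$. Then $h$ is proportional to $\psi_0$, and $\mathbb E\psi_0^2=c\kappa^{2-2p}$. The region $|t|>1/2$ contributes at most $C\exp(-c\kappa^p)$ to $\mathbb E(\psi-\psi_0)^2$. Therefore

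$$1-\frac{(\mathbb E\psi h)^2}{I\,\mathbb E\psi^2}\le\frac{\mathbb E(\psi-\psi_0)^2}{\mathbb E\psi_0^2}\le C\kappa^{2p-2}\eta^{2/3}\le C'\sqrt\eta.\tag{17}$$

Taking $\eta$ to be a small multiple of $\delta^2$ makes this at most $\delta$, and gives the stated size. With the same normalisation of the noise, set

$$\nu=\mathbb E\big[\gamma(\zeta_1)\big(\zeta_1\gamma'(\zeta_1)-\gamma(\zeta_1)\big)\big].$$

The integrand is non-negative by convexity. By (16), $\gamma$ is not linear on $[0,1]$, so $\nu>0$.

*Step 3: expansion of the estimate.* Let $\mathcal R(r,\epsilon)=\frac12(\nu\epsilon^2+\gamma(r,\epsilon)^2)$. This is jointly convex, strongly convex in $\epsilon$ through its first term, and $\eta^2$-strongly convex in $r$ for fixed $\epsilon$. Thus (7) determines $(\hat\vartheta,\hat\epsilon)$ uniquely. By translation equivariance we may assume $\theta=0$.

For $\epsilon>0$,

$$\mathbb E\,\mathcal R(\zeta_1-a,\epsilon)=\frac{\nu\epsilon^2}2+\frac{\epsilon^3}2\int\gamma(t)^2f(a+\epsilon t)\,dt.$$

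This function is $C^2$ and is even in $a$. By the choice of $\nu$, its gradient vanishes at $(a,\epsilon)=(0,1)$. Its Hessian there is diagonal, with entries $k_1=\mathbb E\psi h>0$ and $k_2\ge\nu$.

Write $\Pi=\Phi\Phi^T$, where $\Phi$ has orthonormal columns and rows $\varphi_i^T$. By assumption $\max_i\|\varphi_i\|\to0$. We claim that, for fixed $(u,s)$,

$$\sum_i\big[\mathcal R(\zeta_i-\varphi_i^Tu,\,1+s/\sqrt N)-\mathcal R(\zeta_i,1)\big]=\tfrac12(k_1\|u\|^2+k_2s^2)-u^T\Phi^T\psi(\zeta)+sZ_N+o_P(1),$$

where $Z_N=N^{-1/2}\sum_i\partial_\epsilon\mathcal R(\zeta_i,1)$.

The linear terms are centred and have bounded variance. The mean of the left-hand side tends to the quadratic term, by Taylor's theorem. Also $\mathcal R$ is almost surely differentiable at $(\zeta_i,1)$, with local Lipschitz constant $O(1+|\zeta_i|)$. By dominated convergence, the remainder after subtracting the linear terms has variance $o(1)\sum_i((\varphi_i^Tu)^2+s^2/N)=o(1)$. This proves the claim.

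The convexity lemma of Hjort and Pollard [19] states the following. If convex random functions equal $\frac12x^TKx-b_N^Tx+o_P(1)$ pointwise, with $K$ positive definite and $b_N$ bounded in probability, then their minimisers equal $K^{-1}b_N+o_P(1)$. The restriction $s\ge-\sqrt N$ is immaterial, since the domains exhaust all compact sets. Writing $\hat\vartheta=\Phi\hat u$, we obtain

$$\hat u=\Phi^T\psi(\zeta)/k_1+o_P(1).\tag{18}$$

*Step 4: convergence of the risk.* Using right derivatives, let $\omega(t)=\gamma'(t)\gamma(t)/t$ for $t>0$, and put $\omega(\infty)=(p+\eta)^2$. This function is non-negative, non-decreasing and bounded. For every $\epsilon\ge0$ and $r\ne0$, the number $r\,\omega(|r|/\epsilon)$ is a subgradient of $\mathcal R(\cdot,\epsilon)$ at $r$.

Order the indices $i_1,i_2,\ldots$ by decreasing $|\zeta_i|$. Strong convexity, followed by summation by parts, gives

$$\eta^2\|\hat u\|\le\Big\|\sum_i\varphi_i\zeta_i\,\omega(|\zeta_i|/\hat\epsilon)\Big\|\le(p+1)^2\max_k\Big\|\sum_{j\le k}\varphi_{i_j}\zeta_{i_j}\Big\|.$$

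Given the magnitudes $|\zeta_i|$, the signs are independent and symmetric. Doob's inequality therefore bounds $\mathbb E\|\hat u\|^4$ by a constant multiple of $\mathbb E\|\Phi^T\zeta\|^4$, which is bounded in $N$. The fourth moment of $\Phi^T\psi(\zeta)$ is bounded as well.

Hence the remainder in (18) tends to zero in mean square, and $\mathbb E\|\hat u\|^2\to d\,\mathbb E\psi^2/k_1^2$. By (2) and (17),

$$\lim_{N\to\infty}e(T)=\frac{(\mathbb E\psi h)^2}{I\,\mathbb E\psi^2}\ge1-\delta.\qquad\blacksquare$$
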